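\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bd}{\bar d}
\newcommand{\ba}{\bar\alpha}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hX}{\widehat X}
\newcommand{\cin}{c_{\rm in}}
\newcommand{\cout}{c_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
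\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{The breakdown point of noisy semi-supervised clustering\\
down to the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based semi-supervised learning, the graph can be as unreliable as the labels. We ask how many edges an adversary must edit to make clustering impossible in the two-class Degree Corrected Stochastic Block Model with constant average degree. Let $\cin/n$ and $\cout/n$ be the class affinities, and let $\lambda>1$ be the signal-to-noise ratio, scaled so that the Kesten--Stigum threshold is $\lambda=1$. We show that the answer is
\[
n\,\frac{\cin-\cout}{2}\Big(1-\frac1\lambda\Big)^2 ,
\]
up to a factor of order $\log^2\frac{e\lambda}{\lambda-1}$, uniformly in the average degree. Below this level, a degree-normalized semidefinite relaxation of the MAP estimator achieves weak recovery from any diverging effective number of noisy labels. Above it, an adversary defeats every estimator, even one that receives $o(n)$ correct labels. The breakdown point thus vanishes at the threshold with exponent exactly $2$, and this exponent is attained in polynomial time.
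\end{abstract}

\section{Introduction}

A semi-supervised method with few labels relies on the graph for nearly all of its information. Errors in the labels tend to average out, but errors in the graph need not, especially when they are placed on purpose. It is therefore important to know how much corruption of the graph can be tolerated when the signal is weak, and whether a tractable method can tolerate that much.

We study this question in the setting of Avrachenkov and Dreveton~\cite{AD}. The graph is a two-class Degree Corrected Stochastic Block Model (DC-SBM)~\cite{KN}, and a noisy oracle reports the class of a few nodes. We keep the average degree constant, and we let an adversary who knows the true classes add or delete $\delta n$ edges. The goal is \emph{weak recovery}, that is, a fraction of misclassified nodes that stays below $1/2$ by a constant. The largest $\delta$ for which this is possible is the \emph{breakdown point} $\delta^*$.

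Without corruption, the limit of weak recovery is the Kesten--Stigum threshold $\lambda=1$. This was predicted in~\cite{DKMZ}, proved for the standard Stochastic Block Model (SBM) in~\cite{Mas,MNS15,MNS18}, and extended to the DC-SBM in~\cite{GLM17,GLM18}. With corruption, semidefinite programs were first analyzed for large $\lambda$~\cite{GV,MMV,LM}, and for fixed $\lambda>1$ and large degree~\cite{MS}. A later line of work reached the threshold in the SBM: first for testing~\cite{BMR}, then for weak recovery~\cite{DdNS,MRW}, and recently for recovery with optimal accuracy~\cite{HHMRS}. These results show that $\delta^*>0$ whenever $\lambda>1$. To our knowledge, the order of $\delta^*$ near the threshold was not known. Write $\ba=(\cin-\cout)/2$ and $\Delta=1-1/\lambda$. The obvious attack moves edges from inside the classes to between them until $\lambda=1$, and it gives $\delta^*\le\ba\Delta/2$.

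Our main result (Corollary~\ref{cor:main}) is that, for all $\lambda>1$,
\begin{equation}\label{eq:main}
c\,\frac{\ba\Delta^2}{\log^2(e/\Delta)}\ \le\ \delta^*\ \le\ \ba\Delta^2 .
\end{equation}
The constant $c$ does not deteriorate as the degree grows or as $\lambda\downarrow1$. We do not determine whether the logarithmic factor is necessary.

The first inequality comes from a semidefinite relaxation of the MAP estimator, followed by one step of label propagation (Theorem~\ref{thm:alg}). The relaxation has one constraint per node, and it uses neither path counts nor any pruning of the graph. Its analysis rests on a quadratic inequality with explicit coefficients, which we prove by inserting the edges one at a time.

The second inequality holds regardless of computational cost (Theorem~\ref{thm:imp}). Near the threshold, our attack is much cheaper than the obvious one. Indeed, it leaves the proportion of edges inside the true classes above its critical value. We construct it backwards. Starting from a graph without classes, we slowly cool an Ising model on the nodes, and we edit edges at a rate given by the product of the local magnetizations of their endpoints. These magnetizations are small, so few edits occur. An entropy estimate shows that the process nevertheless ends close to the DC-SBM.

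Several ingredients come from earlier work. Our degree normalization is that of the Bethe Hessian~\cite{SKZ}. Fan and Montanari~\cite{FM} used this matrix as a dual certificate on Erd\H{o}s--R\'enyi graphs, and they built primal solutions from weighted sums over neighborhoods. Its use for robust recovery is due to~\cite{MRW}; see also~\cite{HHMRS,DM}. The usual relaxation, with unit diagonal, is predicted to miss the threshold~\cite{JMR}. Following a resolvent through low-rank updates is in the spirit of~\cite{BSS}. The entropy estimate adapts Yau's relative entropy method~\cite{Yau}, and we pass from entropy to edit distance by Marton's coupling~\cite{Mar}. Our adversary differs from the monotone adversary of~\cite{MPW}, which has no budget and which we do not treat.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} presents the relaxation and bounds its error. Section~\ref{sec:imp} constructs the adversary and derives~\eqref{eq:main}. The main arguments are in the text, and the supporting estimates are proved in the Appendix.

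Finally, our results complete the constant degree analysis of~\cite{AD}. There, a relaxation of the MAP is shown to beat a random guess when the signal-to-noise ratio exceeds an unspecified constant and a linear number of nodes are labeled. Here the constant is the optimal one, the condition on the oracle is the weakest possible, and the graph may be corrupted.

\section{Clustering with a noisy oracle and a corrupted graph}\label{sec:model}

\subsection{Problem formulation and notations}

The labels $Z_1,\dots,Z_n$ are independent and uniform on $\{-1,1\}$. The weights $\theta_1,\dots,\theta_n$ are i.i.d., independent of $Z$, with values in $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$ and $\E\theta_i=1$. Fix $\cin>\cout>0$ and put
\[
\bd=\frac{\cin+\cout}2,\qquad \ba=\frac{\cin-\cout}2,\qquad
\omega=\frac{\ba}{\bd},\qquad \Phi=\E\theta_i^2,\qquad b=\bd\,\Phi .
\]
Given $(Z,\theta)$, each pair $\{i,j\}$ is an edge of $G$ independently with probability
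\begin{equation}\label{eq:model}
\frac{\bd\,\theta_i\theta_j}{n}\,(1+\omega Z_iZ_j).
\end{equation}
We call the case $\omega=0$ the \emph{null model}. The signal-to-noise ratio is $\lambda=\omega\sqrt b$. For $\lambda>1$ we write
\[
\Delta=1-1/\lambda,\qquad \Lambda=\log(e/\Delta).
\]

An \emph{adversary with budget $\delta$} sees $(G,Z,\theta)$ and outputs a graph $G'$ that differs from $G$ in at most $\delta n$ edges. It may be randomized. The oracle then outputs $s\in\{-1,0,1\}^n$. Given everything else, the $s_i$ are independent, with $s_i=Z_i$ with probability $\eta_1$, $s_i=-Z_i$ with probability $\eta_0$, and $s_i=0$ otherwise. Only $\eta_0$ and $\eta_1$ may depend on $n$.

An estimator $\hZ$ is computed from $(G',s)$, and its error is
\[
L(\hZ,Z)=\frac1n\sum_{i=1}^n 1(\hZ_i\ne Z_i)=\frac12-\frac{\ip{\hZ}{Z}}{2n}.
\]
It achieves \emph{weak recovery at budget $\delta$} if there is $\varepsilon>0$ such that, against every adversary with budget $\delta$, we have $L(\hZ,Z)\le\frac12-\varepsilon$ with probability tending to one (w.h.p.).

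\begin{assumption}\label{ass:oracle}
We have $\eta_1>\eta_0$ and $n(\eta_1-\eta_0)^2/(\eta_1+\eta_0)\to\infty$.
\end{assumption}

The divergence is necessary even for $\delta=0$. The graph does not distinguish $Z$ from $-Z$. The laws of $s$ under these two vectors have Hellinger affinity $(1-(\sqrt{\eta_1}-\sqrt{\eta_0})^2)^n$, which stays away from zero when the quantity in the assumption is bounded.

\emph{Notations.} We fix $b_0>1$ and assume $b\ge b_0$. Since $\lambda>1$ forces $b>1$, this excludes no model above the threshold. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b_0$ and $\theta_{\max}$. We write $A$ for the adjacency matrix of $G$ and $d_i$ for its degrees; primes refer to $G'$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{The local limit}\label{sec:tree}

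The marked graph $(G,Z,\theta)$ converges locally in probability to the following tree (see~\cite[Chapter~3]{vdH}). The root $o$ has marks distributed as $(Z_1,\theta_1)$. A node $v$ has a Poisson$(\bd\theta_v)$ number of children. Each child has an independent weight $\theta^*$, drawn from the size-biased law of $\theta_1$, and has the label of its parent with probability $(1+\omega)/2$. Note that $\E\theta^*=\Phi$.

We call the subtree of a child a \emph{branch}. For a function $F$ of the tree and of a directed edge,
\begin{equation}\label{eq:edge}
\E\sum_{v\sim o}F(o,v)=\bd\;\E F(1,2).
\end{equation}
On the right, an edge joins the roots $1$ and $2$ of two branches. Their labels are uniform with $\E Z_1Z_2=\omega$, and the branches are independent given these labels. Sizes of balls of fixed radius in $G$ have bounded moments of all orders, so the local averages used below converge in $L^1$.

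\section{Weak recovery using a semidefinite relaxation}\label{sec:alg}

\subsection{Semidefinite relaxation of the MAP}

The MAP estimator optimizes a quadratic form in $z\in\{-1,1\}^n$ plus an oracle term~\cite{AD}. When the weights are estimated by the degrees, the quadratic form is a modularity~\cite{New}. We use the standard modularity $z^TAz-\ip dz^2/\sum_id_i$. Subtracting $\sum_i\kappa_iz_i^2$ has no effect on the discrete problem, but it changes the relaxation. We take
\[
\kappa_i=\frac{d_i+b-1}{\sqrt b}
\]
and maximize
\begin{equation}\label{eq:V}
V_G(X)=\sum_{i,j}A_{ij}X_{ij}-\frac{d^TXd}{\sum_id_i}-\sum_i\kappa_iX_{ii}
\quad\text{over}\quad
\cX=\{X\succeq0:\ X_{ii}\le1\text{ for all }i\}.
\end{equation}
The middle term is zero for the empty graph. Every $X\in\cX$ is the Gram matrix of vectors $x_1,\dots,x_n$ in the unit ball. Algorithm~\ref{algo} uses the oracle to select a direction in their span. It takes $b$ as known and has one hyper-parameter $T$.

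\begin{algorithm}
\caption{Semi-supervised clustering with a degree-normalized relaxation.}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} graph $G'$, oracle information $s$, parameters $b$ and $T$.
\STATE Find $\hX\in\cX$ with $V_{G'}(\hX)\ge\max_{\cX}V_{G'}-1$, and write $\hX_{ij}=\ip{x_i}{x_j}$.
\STATE Set $w_i=\min(d'_i/T,1)$, and let $\hat u$ be a unit vector in the direction of $\sum_iw_is_ix_i$.
\STATE Draw independent signs $\hZ_i$ with means $w_i\ip{x_i}{\hat u}$.
\RETURN $\hZ$.
\end{algorithmic}
\end{algorithm}

\subsection{Ratio of misclassified nodes}

\begin{theorem}\label{thm:alg}
There are constants $c,C$ with the following property. Let $\lambda>1$, let Assumption~\ref{ass:oracle} hold, and set $T=C\bd\Lambda$. Against every adversary with budget
\[
\delta\le c\,\ba\Delta^2/\Lambda^2,
\]
the output of Algorithm~\ref{algo} satisfies w.h.p.
\[
L(\hZ,Z)\le\frac12-c\,\frac{\sqrt\Delta}{\Lambda^2}.
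\]
\end{theorem}

The accuracy also has the right exponent. In the uncorrupted SBM, the expected advantage $|L-1/2|$ of any estimator based on the graph is at most $\sqrt\Delta+o(1)$. This follows from the reduction to trees in~\cite{MNS16} and Lemma~\ref{lem:tree}.

The proof rests on two facts about the uncorrupted graph, proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The first says that $V_G(X)$ can be large only if $X$ is correlated with the labels. We measure the correlation by
\[
r(X)=\frac1{\bd n}\Big\|\sum_id_iZ_ix_i\Big\| .
\]

\begin{proposition}\label{prop:upper}
Let $\lambda>1$ and $\varepsilon>0$. W.h.p., every $X\in\cX$ satisfies
\[
V_G(X)\le n\,\ba\Delta\;r(X)^2+\varepsilon n .
\]
If $\lambda\le1$, in particular in the null model, then $\max_\cX V_G\le\varepsilon n$ w.h.p.
\end{proposition}

\begin{proposition}\label{prop:lower}
There is a constant $c_1=c_1(b_0,\theta_{\max})>0$ such that, for $\lambda>1$, w.h.p.
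\[
\max_\cX V_G\ge c_1\,n\,\ba\Delta^2/\Lambda^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first show that $r(\hX)$ is large. We then replace the true degrees by the weights $w_i$, and finally we analyze the rounding.

(i) One edit changes $V_G(X)$ by at most $10$, for every $X\in\cX$. Indeed, the first and third terms of~\eqref{eq:V} change by at most $2$ each. The second term is $\|y\|^2/t$, where $y=\sum_id_ix_i$ and $t=\sum_id_i\ge\|y\|$. Both $y$ and $t$ move by at most $2$, so this term changes by at most $6$. Hence
\[
V_G(\hX)\ge\max_\cX V_G-20\delta n-1 .
\]
If $c\le c_1/80$, Propositions~\ref{prop:upper} and~\ref{prop:lower} give w.h.p.
\[
r(\hX)\ge r_*:=\sqrt{c_1\Delta/2}\,/\Lambda .
\]

(ii) The degree $d_o$ is dominated by a Poisson variable of mean $\bd\theta_{\max}\ge1$. Thus $\E(d_o-T)^+\le\bd\theta_{\max}\exp(2-T/(\bd\theta_{\max}))$, which is at most $r_*\bd/8$ if $C$ is large. For $c$ small we obtain, w.h.p.,
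\[
\sum_i|d_i-Tw_i|\le\sum_i(d_i-T)^++2\delta n\le r_*\bd n/2 .
\]
So the vector $y=\sum_iw_iZ_ix_i$ satisfies $\|y\|\ge r_*\bd n/(2T)=r_*n/(2C\Lambda)$.

(iii) Given $(G',Z)$, the vector $\sum_iw_is_ix_i$ has mean $(\eta_1-\eta_0)y$ and total variance at most $n(\eta_1+\eta_0)$. By Assumption~\ref{ass:oracle} and Chebyshev's inequality, $\hat u-y/\|y\|\to0$ in probability. Given $(G',Z,s)$, the sum $\ip{\hZ}{Z}$ has mean $\ip y{\hat u}$ and variance at most $n$. Therefore $\ip{\hZ}{Z}=\|y\|+o(n)$ in probability, and the theorem follows.
\end{proof}

The oracle is needed only for step (iii). Without it, extend the $x_i$ to unit vectors $\tilde x_i$ by adding new orthogonal coordinates. Draw a standard Gaussian vector $g$, and give $\hZ_i$ the mean $w_i\,\mathrm{sign}\ip{\tilde x_i}{g}$. Then $\E[\ip{\hZ}{Z}\ip{g}{y}]=\sqrt{2/\pi}\,\|y\|^2$, so $\E\ip{\hZ}{Z}^2\ge\frac2\pi\|y\|^2$. The same budget is therefore tolerated in unsupervised clustering, with accuracy measured by the mean squared overlap.

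\section{Impossibility of weak recovery}\label{sec:imp}

\subsection{An adversary that erases the classes}

\begin{theorem}\label{thm:imp}
Let $\lambda>1$, $\eta_0+\eta_1\to0$ and $\delta>\ba\Delta^2$. There is an adversary with budget $\delta$ such that:
\begin{enumerate}
\item[(a)] the law of $G'$ is at total variation distance $o(1)$ from the null model;
\item[(b)] every estimator computed from $(G',s,\theta)$ satisfies $\E\,|L(\hZ,Z)-\frac12|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We define a process that starts from the null model. We show that it ends close to the DC-SBM, count its edits, and then reverse it. Throughout, we condition on $\theta$. Constants in this proof may depend on the model and on the radius $R$ below, but not on $n$ or on the rate $M$. Terms $o(n)$ refer to fixed $R$ and $M$.

(i) \emph{The process.} We identify a graph $A$ with its edge set. For $e=\{u,v\}$ and $z\in\{-1,1\}^n$, put $p_e=\bd\theta_u\theta_v/n$ and $z_e=z_uz_v$. For $t\in[0,\omega]$, define
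\[
\nu_t(A,z)=2^{-n}\,\frac{\prod_{e\in A}p_e(1+tz_e)}{\prod_e(1+p_e)},\qquad
\pi_t(A,z)=2^{-n}\,\frac{\prod_{e\in A}p_e(1+tz_e)}{\prod_e\big(1+p_e(1+tz_e)\big)} .
\]
The probability measure $\pi_t$ is the model~\eqref{eq:model} with $t$ in place of $\omega$, except that each edge probability $p$ is replaced by $p/(1+p)$. This replacement changes the law by $o(1)$ in total variation. The measure $\nu_t$ is not normalized. Given $A$, it is an Ising model on $A$.

Let $B_e$ be the set of nodes at distance less than $R$ from $\{u,v\}$ in $A$. It does not depend on whether $e\in A$. Let $k_e$ be the conditional expectation of $z_e$, given the labels outside $B_e$, in the Ising model on $A\setminus\{e\}$. Consider the Markov process $(A_t,z_t)_{t\le\omega}$ that starts from $\nu_0=\pi_0$ and has three kinds of moves:
\begin{itemize}
\item each $e\notin A$ is added at rate $p_ek_e^+$;
\item each $e\in A$ is deleted at rate $k_e^-/(1+tz_e)$;
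\item for each $e\in A$, at rate $M\ge1$, the labels in $B_e$ are redrawn from their conditional law under $\nu_t$, given $A$ and the other labels.
\end{itemize}
Here $k_e^\pm$ are the positive and negative parts of $k_e$. Let $\mu_t$ be the law of $(A_t,z_t)$.

(ii) \emph{The process follows the block model.} Put $g=\mu_t/\nu_t$ and $\cE(t)=\E_{\mu_t}\log g$, so that $\cE(0)=0$. The state space is finite. If $\mathcal L_t$ is the generator, then
\begin{equation}\label{eq:dE}
\cE'(t)=\E_{\mu_t}[\mathcal L_t\log g]-\E_{\mu_t}\sum_{e\in A}\frac{z_e}{1+tz_e}.
\end{equation}
For additions and deletions we use $\log(g'/g)\le g'/g-1$, where $g'$ is the value of $g$ after the move, and we sum over the state after the move. Adding $e$ multiplies $\nu_t$ by $p_e(1+tz_e)$ and does not change $k_e$. So these moves contribute to~\eqref{eq:dE} at most
\[
\E_{\mu_t}\Big[\sum_{e\in A}\frac{k_e^+-k_e^-}{1+tz_e}+\sum_{e\notin A}p_e(k_e^--k_e^+)\Big].
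\]
For $e\in A$, let $\mu^e$ and $\nu^e$ be the conditional laws of the labels in $B_e$ under $\mu_t$ and $\nu_t$, given $A$ and the other labels. The redrawing moves contribute
\[
-M\,\E_{\mu_t}\sum_{e\in A}\big[\KL(\mu^e\|\nu^e)+\KL(\nu^e\|\mu^e)\big].
\]
With $F_e=(k_e-z_e)/(1+tz_e)$, we obtain
\begin{equation}\label{eq:dE2}
\cE'(t)\le\E_{\mu_t}\sum_{e\in A}\big[\E_{\mu^e}F_e-M\KL(\mu^e\|\nu^e)\big]-\E_{\mu_t}\sum_{e\notin A}p_ek_e .
\end{equation}

The law $\nu^e$ is the law that defines $k_e$, reweighted by $1+tz_e$. Hence $\E_{\nu^e}F_e=0$. This is the reason for our choice of rates. Since $|F_e|\le2/(1-\omega)$, the entropy inequality and Hoeffding's lemma give
\[
\E_{\mu^e}F_e-M\KL(\mu^e\|\nu^e)\le M\log\E_{\nu^e}\exp(F_e/M)\le C/M .
\]
The first sum in~\eqref{eq:dE2} is therefore at most $Cn/M$.

For the second sum, let $m_u$ be the conditional expectation of $z_u$ under $\nu_t$, given $A$ and the labels at distance at least $R$ from $u$. If $u$ and $v$ are at distance more than $2R$, then $k_e=m_um_v$. The expected number of other pairs is $O(n)$, because each pair $e$ is ever an edge with probability at most $2p_e$, through independent events (see Appendix~\ref{app:local}). Moreover,
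\[
\sum_{u<v}p_{uv}m_um_v=\frac{\bd}{2n}\Big[\Big(\sum_u\theta_um_u\Big)^2-\sum_u\theta_u^2m_u^2\Big]\ge-C .
\]
Hence $\cE(t)\le Cn/M+C$.

Finally, $\log(\nu_t/\pi_t)\le t\bd\ip\theta z^2/(2n)+C$, and $\E\ip{\theta}{z_t}^2=o(n^2)$ by Lemma~\ref{lem:local}. We conclude that
\[
\KL(\mu_t\|\pi_t)\le Cn/M+o(n).
\]
By Lemma~\ref{lem:transport}, we can couple $(A_t,z_t)$ with $(\tilde A,\tilde z)\sim\pi_t$ so that the number $D$ of differing edges and labels satisfies
\begin{equation}\label{eq:coupling}
\E D\le CnM^{-1/2}+o(n).
\end{equation}

(iii) \emph{The number of edits.} Edges are edited at total rate
\[
J_t(A,z)=\sum_{e\notin A}p_ek_e^++\sum_{e\in A}\frac{k_e^-}{1+tz_e}.
\]
We first evaluate it under $\pi_t$. Let $m$ be the conditional mean of the root label of a branch with parameter $t$, given the tree and the labels at depth $R$. Let $m'$ be an independent copy of $m$. By local convergence, the first sum divided by $n$ tends to $\frac\bd2\E(mm')^+$. In the second sum, the factor $1/(1+tz_e)$ cancels the correlation between the two branches in~\eqref{eq:edge}, so the limit is $\frac\bd2\E(mm')^-$. Thus, in $L^1$,
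\[
\frac1nJ_t(\tilde A,\tilde z)\to\frac\bd2(\E|m|)^2\le\frac\bd2\,\xi_R(t),\qquad\text{where }\xi_R(t)=\E m^2 .
\]

A term of $J_t$ can differ between $(A_t,z_t)$ and $(\tilde A,\tilde z)$ only if $e$ lies within distance $R$, in $\tilde A$, of one of the at most $2D$ nodes touched by a difference. By the Cauchy--Schwarz inequality, the expected number of nodes and edges of $\tilde A$ within this distance is at most $C\sqrt{n\E D}$. Each node and each edge contributes $O(1)$ to $J_t$. So~\eqref{eq:coupling} gives
\[
\E|J_t(A_t,z_t)-J_t(\tilde A,\tilde z)|\le CnM^{-1/4}+o(n).
\]

By Lemma~\ref{lem:tree},
\[
\limsup_{R\to\infty}\int_0^\omega\frac\bd2\,\xi_R(t)\,dt
\le\int_{1/\sqrt b}^\omega\bd\Big(1-\frac1{bt^2}\Big)dt=\ba\Delta^2 .
\]
Fix $R$ such that the integral on the left equals some $\delta'<\delta$. The number $N$ of edits differs from $\int_0^\omega J_t\,dt$ by a martingale term of variance $O(n)$. Therefore
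\begin{equation}\label{eq:edits}
\E(N-\delta'n)^+\le CnM^{-1/4}+o(n).
\end{equation}

(iv) \emph{The adversary.} Use~\eqref{eq:coupling} at $t=\omega$ to couple the process with a sample $(G,Z)$ of the DC-SBM, and draw $s$ from $Z$. Since $\eta_0+\eta_1\to0$, the entropy of $s$ is $o(n)$. By Lemma~\ref{lem:local} and~\eqref{eq:coupling}, every estimator $\hZ$ computed from $(A_0,s,\theta)$ satisfies
\[
\E|\ip{\hZ}{Z}|\le\E|\ip{\hZ}{z_\omega}|+2\,\E D\le CnM^{-1/2}+o(n),
\]
uniformly over estimators. Now let $M$ tend to infinity slowly enough with $n$. The last bound becomes $o(n)$. By~\eqref{eq:coupling} and~\eqref{eq:edits}, the graphs $A_0$ and $G$ differ w.h.p.\ in at most $\delta n$ edges.

The adversary samples $A_0$ from its conditional law given $(G,Z,\theta)$. It outputs $A_0$ if this is within the budget, and $G$ otherwise. Then $G'=A_0$ w.h.p., which proves (a) and (b).
\end{proof}

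\subsection{The breakdown point}

Let $\delta^*$ be the supremum of the budgets at which some estimator achieves weak recovery. Define $\delta^*_{\rm poly}$ in the same way for polynomial-time estimators.

\begin{corollary}[Breakdown point of weak recovery]\label{cor:main}
Let $\lambda>1$, let Assumption~\ref{ass:oracle} hold, and let $\eta_0+\eta_1\to0$. Then
\[
c\,\ba\Delta^2/\Lambda^2\le\delta^*_{\rm poly}\le\delta^*\le\ba\Delta^2 .
\]
In particular, if $\bd$ and the law of the weights are fixed, then $\delta^*$ and $\delta^*_{\rm poly}$ are both $(\lambda-1)^{2+o(1)}$ as $\lambda\downarrow1$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:alg} and~\ref{thm:imp}.
\end{proof}

\begin{corollary}[Breakdown point of testing]
Let $\lambda>1$. Consider testing the DC-SBM against the null model from $G'$ alone, with an adversary of budget $\delta$ under both hypotheses. If $\delta\le c\,\ba\Delta^2/\Lambda^2$, a polynomial-time test has vanishing error. If $\delta>\ba\Delta^2$, no test is asymptotically better than a coin flip.
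\end{corollary}

\begin{proof}
Compare $\max_\cX V_{G'}$ with $c_1n\ba\Delta^2/(2\Lambda^2)$. This test succeeds by Propositions~\ref{prop:upper} and~\ref{prop:lower}, since each edit changes the maximum by at most $10$. The second claim is Theorem~\ref{thm:imp}(a).
\end{proof}

\appendix

\section{Upper bound on the relaxed objective}\label{app:upper}

Constants in this appendix may depend on all the fixed parameters. We replace $G$ by the multigraph whose edges form a Poisson process of ordered pairs $(u,v)$, with intensity half of~\eqref{eq:model}. The two graphs can be coupled with $O(1)$ expected differences, so this does not affect Proposition~\ref{prop:upper}.

We condition on $Z$, $\theta$ and the number of edges $m=(1+o(1))\bd n/2$, all of which obey the law of large numbers. The edges are then i.i.d. The pair $(Z_u,Z_v)$ has a symmetric law, which gives $(a,a')$ the mass $(1+\omega aa')/4+o(1)$. Given these labels, $u\sim\pi_a$ and $v\sim\pi_{a'}$ are independent, where in this appendix $\pi_a(i)\propto\theta_i1(Z_i=a)$. Every pair has probability at most $C/n^2$.

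\subsection{Inserting the edges one at a time}

Fix $0<\rho<1/\sqrt b$ and $0<\epsilon<1$, and put
\begin{equation}\label{eq:q}
q(a_1,a_2)=\frac{\rho^2(a_1^2+a_2^2)-2\rho a_1a_2}{1-\rho^2}
=-\min_{h\in\R^2}\big(\|a-h\|^2+2\rho h_1h_2\big).
\end{equation}
Let $U$ be the span of the vectors $\pi_+$ and $\pi_-$, and let $P$ be the orthogonal projection onto $U^\perp$. Let $f:[n]\times\{-1,1\}\to\R$ be bounded uniformly in $n$. For an edge $(u,v)$ we write $f_u=f(u,Z_v)$ and $f_v=f(v,Z_u)$.

We update a matrix $\Gamma$, a vector $\mu$ and a scalar $\chi$, starting from $\Gamma_0=(1-\epsilon)P$, $\mu_0=0$ and $\chi_0=0$. The next edge $(u,v)$ is \emph{good} if $u\ne v$ and the submatrix of $\Gamma$ on $\{u,v\}$ is $\preceq I_2$. A bad edge changes nothing. Put $g_i=\Gamma e_i$ and $\bar f_u=\mu(u)+f_u$, and define $\bar f_v$ likewise. A good edge adds
\[
N=\rho(g_ug_v^T+g_vg_u^T)\ \text{ to }\Gamma,\qquad
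\rho(\bar f_vg_u+\bar f_ug_v)\ \text{ to }\mu,\qquad
2\rho\bar f_u\bar f_v\ \text{ to }\chi .
\]
For a good edge, $-N\preceq g_ug_u^T+g_vg_v^T\preceq\Gamma$. So $\Gamma$ stays positive semidefinite. Also, $\mu$ and the columns of $\Gamma$ stay in $U^\perp$. Which edges are good does not depend on $f$.

\begin{lemma}\label{lem:det}
For every $x\in U^\perp$,
\[
\frac{\|x\|^2}{1-\epsilon}+\sum_{(u,v)\ \mathrm{good}}q(x_u+f_u,x_v+f_v)\ge-\chi_m .
\]
\end{lemma}

\begin{proof}
Let $F_t(x)$ be the left side, restricted to the first $t$ edges. We show by induction that
\begin{equation}\label{eq:inv}
F_t(x)\ge2\ip{y}{x-\mu_t}-y^T\Gamma_ty-\chi_t\qquad\text{for all }y\in\R^n .
\end{equation}
The lemma is the case $t=m$, $y=0$. For $t=0$, complete the square.

Suppose that the next edge $(u,v)$ is good. For $i\in\{u,v\}$, put $\xi_i=x_i-\mu_t(i)-\ip{g_i}y$. Apply~\eqref{eq:inv} to $y+\xi_ue_u+\xi_ve_v$. Since the submatrix is $\preceq I_2$, the right side increases by at least $\xi_u^2+\xi_v^2$. By~\eqref{eq:q} with $h_i=\bar f_i+\ip{g_i}y$,
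\[
\xi_u^2+\xi_v^2+q(x_u+f_u,x_v+f_v)\ge-2\rho\big(\bar f_u+\ip{g_u}y\big)\big(\bar f_v+\ip{g_v}y\big).
\]
The last expression is exactly the change that the update makes to the right side of~\eqref{eq:inv}.
\end{proof}

\begin{lemma}\label{lem:mart}
In probability, the number of bad edges is $o(n)$, and $\chi_m=2\rho m\,\E[f_uf_v]+o(n)$.
\end{lemma}

\begin{proof}
Let $\Pi_a=n\diag(\pi_a)$ and $\Pi=\sum_a\pr(Z_u=a)\Pi_a$. We follow the quantities
\[
S_a=\frac1n\tr(\Pi_a\Gamma\Pi\Gamma)=\E_{i\sim\pi_a}\big[g_i^T\Pi g_i\big],\qquad
D=\sum_i(\Gamma-\Gamma_0)_{ii}^2 .
\]
Put $S=\max(S_+,S_-)$ and $\varphi(t)=(1/\Phi-2\rho^2t/n)^{-1}$. Since $\rho^2b<1$, the function $\varphi$ is bounded on $[0,m]$. Fix a large $K$, and stop the process as soon as one of the inequalities
\begin{equation}\label{eq:stop}
S\le\varphi(t),\qquad\tr\Gamma^4\le Kn,\qquad D\le n^{1/4},\qquad\|\mu\|^2\le Kn
\end{equation}
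fails. Below, $C$ does not depend on $K$, while $C_K$ may. Expectations of increments are conditional on the past.

Before stopping, $\tr\Gamma^2\le CnS\le Cn$ and $\|\Gamma\|\le(Kn)^{1/4}$. A bad edge has $u=v$, or $\max(\Gamma_{uu},\Gamma_{vv})>1-\epsilon/2$, or $|\Gamma_{uv}|>\epsilon/2$. Hence
\begin{equation}\label{eq:bad}
\pr(\text{bad})\le C(1+D)/n\le Cn^{-3/4}.
\end{equation}
Since $\Gamma\pi_a=0$, we have $\E[g_u\mid v,Z_u]=0$, and symmetrically for $g_v$. Each increment below therefore has a linear part $Y$ with $\E Y=0$, and so
\begin{equation}\label{eq:lin}
|\E[Y1(\text{good})]|\le\big(\pr(\text{bad})\,\E Y^2\big)^{1/2}.
\end{equation}

\emph{The quantity $S$.} A good edge increases $nS_a$ by $2\tr(\Pi_a\Gamma\Pi N)+\tr(\Pi_aN\Pi N)$. The first term has second moment at most $C\|\Gamma\|^4\tr\Gamma^2/n^2\le C_K$. By~\eqref{eq:lin}, it contributes $o(1)$ to the drift. The second term is nonnegative and equals
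\[
\rho^2\big[(g_u^T\Pi_ag_u)(g_v^T\Pi g_v)+(g_v^T\Pi_ag_v)(g_u^T\Pi g_u)+2(g_u^T\Pi_ag_v)(g_u^T\Pi g_v)\big].
\]
We have $\E[g_v^T\Pi g_v\mid u]\le S$ and $\E[g_u^T\Pi_ag_u]=S_a$. The last product has mean at most $C\|\Gamma\|^2\tr\Gamma^2/n^2=o(1)$. So the second term has mean at most $2\rho^2S^2+o(1)$. Its second moment is at most $C(\tr\Gamma^4/n)^2\le C_K$.

Now $\varphi(t+1)-\varphi(t)\ge2\rho^2\varphi(t)^2/n$. Thus $S_a-\varphi$ has total drift at most $o(1)$, and its martingale part has variance $O(1/n)$. It starts at $((1-\epsilon)^2-1)\Phi+o(1)<0$. By Doob's inequality, it stays negative w.h.p.

\emph{The quantity $\tr\Gamma^4$.} Expanding and using the Cauchy--Schwarz inequality,
\[
\tr(\Gamma+N)^4-\tr\Gamma^4\le8\rho(\Gamma^5)_{uv}+8\|\Gamma N\|_F^2+3\|N\|_F^4 .
\]
The first term has second moment at most $C\tr\Gamma^{10}/n^2\le C_Kn^{1/2}$, so it contributes $o(1)$. The second has mean at most $C\tr\Gamma^4\tr\Gamma^2/n^2$. For a good edge,
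\[
\|g_u\|^4=(\Gamma^2)_{uu}^2\le\Gamma_{uu}(\Gamma^3)_{uu}\le(\Gamma^3)_{uu}.
\]
So the third term contributes at most $C(\tr\Gamma^3/n)^2\le C\tr\Gamma^4\tr\Gamma^2/n^2$. The drift is therefore at most $C\tr\Gamma^4/n+o(1)$, and the stopped process has $\E\tr\Gamma^4\le Cn$.

\emph{The quantity $D$.} Its increment is $2\sum_i(\Gamma-\Gamma_0)_{ii}N_{ii}+\sum_iN_{ii}^2$, and
\[
\E\sum_iN_{ii}^2\le\frac C{n^2}\sum_i(\Gamma^2)_{ii}^2\le\frac{C_K}n .
\]
The linear part thus has second moment at most $C_KD/n$. By~\eqref{eq:bad} and~\eqref{eq:lin}, the drift is at most $C_K(1+D)/n$. So the stopped process has $\E D\le C_K$.

\emph{The quantity $\|\mu\|^2$.} The linear part of its increment is $2\rho(\bar f_v\ip{g_u}\mu+\bar f_u\ip{g_v}\mu)$. It has second moment at most $C_K\|\Gamma\mu\|^2/n\le C_Kn^{1/2}$, so it contributes $o(1)$. The quadratic part has mean at most $C(1+\|\mu\|^2/n)$. So the stopped process has $\E\|\mu\|^2\le Cn$.

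By Markov's inequality, \eqref{eq:stop} holds up to time $m$ with probability at least $1-C/K-o(1)$. Since $K$ is arbitrary, \eqref{eq:bad} gives the first claim. Finally, $\mu\in U^\perp$ implies $\E[\bar f_u\bar f_v]=\E[f_uf_v]$, and before stopping $\E[\bar f_u^2\bar f_v^2]\le C_K$. The second claim follows from~\eqref{eq:bad} and Chebyshev's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

For the moment, let $d_i$ count good edges only. For $x\in\R^n$, define $p_0,p_1,r_0,r_1$ by
\[
(x-Px)_i=(p_0+p_1Z_i)\frac{\theta_i}\Phi,\qquad r_k=\frac1{\bd n}\sum_id_iZ_i^kx_i .
\]
Let $\ell(a)=\ell_0+\ell_1a$, with coefficients to be chosen, and write $\ell_u=\ell(Z_u)$. Apply Lemma~\ref{lem:det} to $Px$, with
\[
f(i,a)=(x-Px)_i+\ell(Z_i)+\ell(a)/\rho .
\]
Then $\chi_m$ is a quadratic form in $(p_0,p_1,\ell_0,\ell_1)$. By polarization, Lemma~\ref{lem:mart} holds for all these $f$ at once, with error $o(n)(\|p\|^2+\|\ell\|^2)$. We omit errors of this size in the next displays.

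A direct expansion gives
\[
q\Big(x_u+\ell_u+\frac{\ell_v}\rho,\;x_v+\ell_v+\frac{\ell_u}\rho\Big)
=q(x_u,x_v)-2(\ell_ux_u+\ell_vx_v)-\ell_u^2-\ell_v^2-\frac{2\ell_u\ell_v}\rho .
\]
The mean of $x-Px$ under $\pi_a$ tends to $p_0+p_1a$. With $\psi_k=p_k+\ell_k$, it follows that
\[
\E\Big[2\rho f_uf_v-\ell_u^2-\ell_v^2-\frac{2\ell_u\ell_v}\rho\Big]
=2\sum_{k=0}^1\big[(1+\rho\omega^k)\psi_k^2-p_k^2\big].
\]
Moreover, $\|x-Px\|^2=\bd n(p_0^2+p_1^2)/b$. Summing over the good edges, we get
\[
\frac{\|x\|^2}{1-\epsilon}+\sum_{\rm good}q(x_u,x_v)
\ge\bd n\sum_{k=0}^1\Big[2(\psi_k-p_k)r_k-(1+\rho\omega^k)\psi_k^2+\frac{b+1}bp_k^2\Big].
\]
Choose $\ell$ so that $\psi_k=r_k/(1+\rho\omega^k)$, and use $\frac{b+1}bp_k^2-2p_kr_k\ge-\frac b{b+1}r_k^2$. Uniformly in $x$,
\[
\frac{\|x\|^2}{1-\epsilon}+\sum_{\rm good}q(x_u,x_v)
\ge-\bd n\sum_{k=0}^1\frac{\rho\omega^kb-1}{(b+1)(1+\rho\omega^k)}\,r_k^2-o(n)(\|p\|^2+\|r\|^2).
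\]

Now let $X\in\cX$. Apply this inequality to each coordinate of the vectors $x_i$, and sum. The sums of $\|p\|^2$ and $\|r\|^2$ are bounded, because $\|x_i\|\le1$. For the same reason, restoring the bad edges costs $o(n)$. Replacing $\epsilon$ by $0$ and $\rho$ by $1/\sqrt b$ costs an arbitrarily small multiple of $n$. After multiplying by $(1-\rho^2)/\rho=(b-1)/\sqrt b$, we obtain w.h.p.
\[
\sum_{i,j}A_{ij}X_{ij}-\sum_i\kappa_iX_{ii}\le\beta_0\frac{d^TXd}{\bd n}+\beta_1\bd n\,r(X)^2+\frac{\varepsilon n}2,
\qquad
\beta_k=\frac{(b-1)(\omega^k\sqrt b-1)}{(b+1)(\sqrt b+\omega^k)} .
\]
We have $\beta_0\le1$ and $\sum_id_i=(1+o(1))\bd n$. If $\lambda\le1$, then $\beta_1\le0$. Otherwise $\beta_1\bd\le\bd(\lambda-1)/\sqrt b=\ba\Delta$. \qed

\section{Lower bound on the relaxed objective}\label{app:lower}

We prove Proposition~\ref{prop:lower} by building a function on the tree of Section~\ref{sec:tree} and truncating it. Put
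\[
\rho=\frac1{\sqrt b},\qquad\gamma=\frac{(1-1/b_0)\Delta}{2\theta_{\max}},\qquad
\sigma=(1-\gamma)\rho,\qquad\Psi=\E\theta_i^3\le\theta_{\max}\Phi .
\]

\subsection{A linear recursion on the tree}

Define $h_v^{(0)}=\theta_vZ_v$ and
\[
h_v^{(k+1)}=(1-\sigma\omega b)\,\theta_vZ_v+\sigma\sum_{w\text{ child of }v}h_w^{(k)} .
\]
By induction, $\E[h_v^{(k)}\mid\theta_v,Z_v]=\theta_vZ_v$. At the root of a branch, the difference $h^{(k+1)}-h^{(k)}$ is conditionally centered, so its second moment is multiplied by $\sigma^2b<1$ at each step. Hence $h^{(k)}$ converges in $L^2$ to a limit $h$. By the variance formula for compound Poisson sums, the second moments at the root of a branch increase to
\[
W=\frac{\Psi}{1-\sigma^2b}\le\frac\Psi\gamma .
\]

Let $x_v$ be the value of $h_v$ when the whole tree is rooted at $v$. Then $\E x_o^2=\Phi+\sigma^2\bd W$. In the notation of~\eqref{eq:edge}, $x_1=h_1+\sigma h_2$ and $x_2=h_2+\sigma h_1$, with $\E h_1h_2=\omega\Phi^2$. Therefore
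\[
\E\sum_{v\sim o}x_ox_v=\bd\big[(1+\sigma^2)\omega\Phi^2+2\sigma W\big],\qquad
\E[d_ox_o^2]=\bd\big[(1+\sigma^2)W+2\sigma\omega\Phi^2\big].
\]
Since $\kappa_o=\rho d_o+1/\rho-\rho$, these identities give
\begin{align*}
Q:=\E\Big[\sum_{v\sim o}x_ox_v-\kappa_ox_o^2\Big]
&=\frac\Phi\rho\big[(\lambda-1)(1-\rho^2)+\lambda(\rho-\sigma)^2\big]-\frac{\bd W(\rho-\sigma)^2}\rho\\
&\ge\sqrt b\,\big[(1-1/b_0)(\lambda-1)-\theta_{\max}\gamma\big].
\end{align*}
We have $\Delta\le\lambda-1$ and $\sqrt b(\lambda-1)=\Phi\ba\Delta$. Hence
\begin{equation}\label{eq:Q}
Q\ge c\,\ba\Delta .
\end{equation}

\subsection{Tail bound}

\begin{lemma}\label{lem:tail}
There is a constant $c$ such that, with $t=c\sqrt\gamma$, the value $h$ at the root of a branch satisfies $\E e^{t|h|}\le4$.
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat $h^{(k)}$, and we use induction. The case $k=0$ is clear. Write $h'=h^{(k)}$. The compound Poisson formula, the bound $e^y-1-y\le y^2e^{|y|}/2$, and $\bd\sigma^2\le1$ give
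\[
\log\E\big[e^{\pm th^{(k+1)}_v}\,\big|\,\theta_v,Z_v\big]
\le t\theta_{\max}+\frac{\theta_{\max}t^2}2\,\E\big[h'^2e^{\sigma t|h'|}\big].
\]
Let $a=(1-b_0^{-1/2})/2$. Then $\sigma/(1-a)\le2/(1+\sqrt{b_0})<1$. By H\"older's inequality and the induction hypothesis,
\[
\E\big[h'^2e^{\sigma t|h'|}\big]\le W^a\Big(\E\big[h'^2e^{\sigma t|h'|/(1-a)}\big]\Big)^{1-a}\le W^a(Ct^{-2})^{1-a}.
\]
The logarithm is thus at most $t\theta_{\max}+C(t^2W)^a$, which is below $\log2$ for small $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\psi$ be the projection of $\R$ onto $[-B,B]$, where $B=R/t$ and $R\ge1$ is chosen below. Put $F(a,a')=aa'-\psi(a)\psi(a')$. Replacing $x$ by $\psi(x)$ lowers $Q$ by at most $\bd\,\E F(x_1,x_2)$, because $\kappa_o\ge0$.

The function $\psi$ is odd, and the branches are independent given their labels. So Lemma~\ref{lem:tail} gives
\[
\E F(h_1,h_2)=\omega\Big(\E[Z_1h_1]^2-\E[Z_1\psi(h_1)]^2\Big)\le C\omega t^{-2}e^{-R/4}.
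\]
Let $H=|h_1|+|h_2|$. The segment from $(h_1,h_2)$ to $(x_1,x_2)$ lies in $[-H,H]^2$. On this square, $F$ is $2H$-Lipschitz in each variable, and it vanishes if $H\le B$. Since $\E e^{tH/2}\le4$,
\[
\E|F(x_1,x_2)-F(h_1,h_2)|\le2\sigma\,\E[H^21(H>B)]\le C\sigma t^{-2}e^{-R/4}.
\]
As $\sigma\le\omega$, the total loss is at most $C\ba\Delta^{-1}e^{-R/4}$. By~\eqref{eq:Q}, this is at most $Q/2$ for $R=C\Lambda$. The function $y=\psi(x)/B$ takes values in $[-1,1]$ and satisfies
\[
\E\Big[\sum_{v\sim o}y_oy_v-\kappa_oy_o^2\Big]\ge\frac{Qt^2}{2R^2}\ge c\,\frac{\ba\Delta^2}{\Lambda^2}.
\]

The same holds, with a smaller $c$, when $h$ is replaced by $h^{(k)}$ for a large $k$. Evaluate this local function at every node of $G$, with value $0$ where the $k$-neighborhood is not a tree, and let $X=yy^T\in\cX$. By the symmetry $Z\mapsto-Z$ we have $\E[d_oy_o]=0$, so the middle term of~\eqref{eq:V} is $o(n)$. Local convergence completes the proof. \qed

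\section{Lemmas related to the adversary}

Constants follow the convention of the proof of Theorem~\ref{thm:imp}.

\subsection{Magnetization on a branch}

The next lemma is a standard type of estimate for broadcasting on trees; compare~\cite{EKPS}.

\begin{lemma}\label{lem:tree}
For $0<t<1$, we have $\limsup_{R\to\infty}\xi_R(t)\le2\big(1-1/(bt^2)\big)^+$.
\end{lemma}

\begin{proof}
Consider two conditionally independent, symmetric observations of a uniform sign. The absolute values $a,a'$ of their posterior means are independent. Given $a$ and $a'$, the two means agree in sign with probability $(1+aa')/2$. The joint posterior variance is $(1-a^2)(1-a'^2)/(1\pm aa')^2$, according to whether they agree. Its mean is
\[
\frac{(1-a^2)(1-a'^2)}{1-a^2a'^2}\ge(1-a^2)(1-a'^2).
\]
Apply this to the subtrees of the $N$ children of the root. By Jensen's inequality,
\[
1-\xi_{R+1}\ge\E(1-t^2\xi_R)^N=\E\exp(-\bd\theta^*t^2\xi_R)\ge\exp(-bt^2\xi_R).
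\]
So $\xi=\limsup_R\xi_R$ satisfies $bt^2\xi\ge-\log(1-\xi)\ge\xi/(1-\xi/2)$, which gives the claim.
\end{proof}

\subsection{From entropy to edit distance}

\begin{lemma}\label{lem:transport}
If $\KL(\mu\|\pi_t)\le\kappa n$, then $\mu$ and $\pi_t$ have a coupling in which the expected number of differing edges and labels is at most $C(\sqrt\kappa+\kappa)n$.
\end{lemma}

\begin{proof}
The divergence $k$ of Bernoulli$(p')$ from Bernoulli$(p)$ is at least $(p'-p)^2/(2\max(p,p'))$. Hence $|p'-p|\le\sqrt{2pk}+2k$. Consider a law on $\{0,1\}^N$ whose divergence from a product of Bernoulli$(p_j)$ laws is $K$. Couple the coordinates one after the other, each optimally given the past. By the chain rule and the Cauchy--Schwarz inequality, the expected number of differences is at most $(2K\sum_jp_j)^{1/2}+2K$.

Let $(A,z)\sim\mu$. Use this bound to couple $z$ with a uniform vector $\tilde z$. Independently given $z$, use it to couple $A$ with a graph of law $\pi_t(\cdot\mid z)$. By the chain rule, the total expected cost is at most $C(\sqrt\kappa+\kappa)n$. Finally, redraw from $\pi_t(\cdot\mid\tilde z)$ all pairs that contain a node with $z_i\ne\tilde z_i$. This costs $O(1)$ per such node.
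\end{proof}

\subsection{The initial graph does not predict the labels}\label{app:local}

We realize the process with independent Poisson clocks. Each pair $e$ has an addition clock of rate $p_e$, a deletion clock of rate $1/(1-\omega)$, and a redrawing clock of rate $M$. Each ring carries an independent uniform variable, which decides its outcome from the current local configuration. Let $\cG$ consist of $A_0$ and of the pairs whose addition clock rings before time $\omega$. Its edges are independent, with probabilities at most $2p_e$, and it contains every $A_t$.

\begin{lemma}\label{lem:local}
Fix $R$, $M$ and $t\le\omega$. Let $S$ be a discrete random variable with entropy $H(S)=o(n)$, arbitrarily coupled with the process. Uniformly over functions $Y$ with values in $[-1,1]^n$,
\[
\E\,|\ip{Y(A_0,S)}{z_t}|=o(n).
\]
\end{lemma}

\begin{proof}
Distances refer to $\cG$, and constants here may depend on $M$. A ring at $e$ reads and changes the state only within distance $R$ of $e$. A \emph{chain of length $k$ from $u$} is a sequence of $k$ rings at decreasing times, on edges of $\cG$, such that the first edge is within distance $R$ of $u$ and consecutive edges are within distance $2R$. Let $z^{(k)}(u)$ be the label of $u$ at time $t$ when the process is run only on the ball of radius $3Rk$ around $u$. If there is no chain of length $k$ from $u$, then $z^{(k)}(u)=z_t(u)$.

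Given $(\cG,A_0)$, the expected number of ways in which $k$ prescribed edges ring in a prescribed order is at most $C_0^k/k!$, for a constant $C_0$. Let $N(v)$ be the number of edges within distance $2R+1$ of $v$, and put $a=1/(2eC_0)$. If $N(v)\le ak$ for all $v$ within distance $3Rk$ of $u$, a chain of length $k$ exists with probability at most $(akC_0)^k/k!\le2^{-k}$.

By comparison with a branching process, $N(v)$ has bounded exponential moments of every order, and the size of a ball of radius $3Rk$ has second moment at most $C^k$. By the Cauchy--Schwarz inequality, the expected fraction of nodes $u$ that violate the condition above is at most
\[
C^{k/2}\max_v\pr(N(v)>ak)^{1/2}.
\]
This tends to zero as $k\to\infty$, uniformly in $n$.

Put $\zeta_u=z^{(k)}(u)$ if the ball of radius $6Rk$ around $u$ has at most $K$ nodes, and $\zeta_u=0$ otherwise. Given $\varepsilon>0$, we can choose $k$ and then $K$ so that $\E\sum_u|z_t(u)-\zeta_u|\le\varepsilon n$.

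Given $(\cG,A_0)$, each $\zeta_u$ is centered, because the initial labels are uniform and the rates are invariant under $z\mapsto-z$. The nodes kept in the definition of $\zeta$ can be split into $K$ groups so that, within a group, the balls of radius $3Rk$ are disjoint. The $\zeta_u$ in one group are conditionally independent. H\"older's inequality and Hoeffding's lemma then give, for every fixed value $j$ of $S$ and every $\beta>0$,
\[
\E\exp\big(\beta|\ip{Y(A_0,j)}\zeta|\big)\le2\exp(K\beta^2n/2).
\]
By Jensen's inequality,
\[
\beta\,\E|\ip{Y(A_0,S)}\zeta|-H(S)
\le\log\sum_j\pr(S=j)\,\E\exp\big(\beta|\ip{Y(A_0,j)}\zeta|\big)
\le\log2+\frac{K\beta^2n}2 .
\]
Taking $\beta=\varepsilon/K$ gives $\E|\ip{Y(A_0,S)}{z_t}|\le2\varepsilon n+o(n)$. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
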